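# The Label Looks Like One More Member: When Infinite-Width Deep Ensembles Work at Every Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Ensemble is a strong selective classifier, but the known explanation rests on assumptions about the outputs of its trained members. We start from the training algorithm instead. Our members are infinitely wide ReLU networks in the neural tangent kernel regime, trained by one pass of SGD on the cross-entropy. For every distribution on the sphere, Lipschitz tests on the members' outputs cannot tell the true label from a label sampled from one more member, beyond an expected advantage ε. This holds for all sample sizes outside a bounded number of intervals $[m,2^m]$, and the bound depends on neither the dimension nor the distribution. At the remaining sample sizes, with confidence scores compared at resolution ζ, an ensemble of $M$ members is as good as a member at all coverages at once, up to an expected error $\varepsilon+2\zeta+2/\sqrt M$ in coverage times selective risk. We give tasks with deterministic labels on which it is better by a constant. We also prove that the exceptions are real: the ensemble can lose to its member throughout an exponentially long interval of sample sizes.

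## 1 Introduction

A selective classifier may refuse to answer. It is judged by its *selective risk*, the error rate on answered inputs, as a function of its *coverage*, the fraction answered. Deep Ensemble [2] averages the probabilities of independently initialized networks and answers when the largest average is high.

Ding, Cao and Luo [1] observed that its advantage comes mostly from *ambiguous* samples, on which the members disagree. Under three assumptions on the members' outputs, they proved that it beats a member at all sufficiently small coverages. They asked whether the result extends to every coverage, including standard classification, and whether the assumptions can be relaxed.

Averaging alone cannot settle this, because a confident consensus can be wrong. Something must tie the consensus to the label, and the natural candidate is training. We show that cross-entropy training supplies this tie for infinitely wide networks in the kernel regime. It does so even when the labels are deterministic and far too complex to learn from the available data. Within this training model (Section 5.2), our contributions are as follows.

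- **The label is interchangeable with a further member.** We bound the advantage of Lipschitz tests by a quantity that is small when the achievable loss has reached a plateau. For every distribution, the advantage is small outside boundedly many exponentially long intervals of sample sizes (Theorem 1).
- **This determines the whole risk–coverage curve.** Up to explicit additive errors, and at a finite confidence resolution, Deep Ensemble is optimal at every coverage among Lipschitz ways of using its members. Its gain has a label-free formula. The number of classes is arbitrary (Theorem 2).
- **Both the gain and the exceptions occur.** On some tasks a large ensemble gains a constant at all coverages bounded away from zero (Theorem 3). On others it loses a constant at one coverage for exponentially many sample sizes (Theorem 4).

## 2 Preliminary

Inputs $x$ lie on the unit sphere of $\mathbb R^d$ and labels $y$ in $\{1,\dots,K\}$. Their distribution $\mathcal D$ is arbitrary, and $\eta^k(x)=P(y=k\mid x)$. The training set $\mathbb D$ consists of $n$ independent samples.

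Given $\mathbb D$, the predictive distributions $\pi_0,\pi_1,\dots,\pi_M$ are independent and identically distributed. Member 0 is a spare, used only in the analysis. Put
$$\pi_E=\frac1M\sum_{m=1}^M\pi_m,\qquad \bar\pi=\mathbb E[\pi_1\mid\mathbb D],\qquad \bar\kappa=\max_k\bar\pi^k,\qquad \bar S^2=\mathbb E\big[\|\pi_1-\bar\pi\|_2^2\mid\mathbb D\big].$$
These are functions of $x$. For $M\ge2$, the *ambiguity* $S$ of [1] is given by $S^2=\sum_{m=1}^M\|\pi_m-\pi_E\|_2^2/(M-1)$. Its square has conditional mean $\bar S^2\le1$. We write $\mathbb E_x$ for the average over a test input with the trained models fixed, and $\mathbb E$ for the average over everything.

A *rule* $A$ maps $(\pi_1(x),\dots,\pi_M(x))$ to numbers $A_k\ge0$ with $\sum_kA_k\le1$. Here $A_k$ is the probability of answering $k$. Its coverage and selective risk are
$$\phi(A)=\mathbb E_x\sum_kA_k,\qquad R(A)=\frac1{\phi(A)}\,\mathbb E_x\sum_kA_k(1-\eta^k).$$
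A map is *Λ-Lipschitz* if each coordinate is Λ-Lipschitz for the distance $\sum_m\|\pi_m-\pi_m'\|_1$.

We compare confidence scores at a resolution $\zeta\in(0,1/2]$. The *maximum class probability (MCP) rule* of a score vector $q$ adds independent uniform noise on $[-\zeta,\zeta]$ to each coordinate. It answers with the largest coordinate if that coordinate exceeds a threshold. Every coverage $c\in(0,1]$ is attained by some threshold.

Let $R_E(c)$ and $R_1(c)$ be the resulting selective risks for $q=\pi_E$ and $q=\pi_1$. Both rules are $1/(2\zeta)$-Lipschitz, because shifting the noise by $a$ changes its law by at most $\|a\|_1/(2\zeta)$ in total variation.

## 3 Related Work

**Analyses of Ensemble Methods.** The closest result is the small-coverage theorem of [1]. Theisen et al. [3] prove that majority voting does not hurt accuracy under a competence assumption. Mattei and Garreau [4] show that ensembles improve with size for convex losses, but need not for non-convex ones. Rabanser and Papernot [5] decompose the gap to an ideal selective classifier and find experimentally that ensembles improve the ranking of inputs. Nakkiran and Bansal [6] observed that two trained networks disagree about as often as they err. Jiang et al. [7] derived this from an assumed calibration of the ensemble. We derive soft-label versions of both properties from training.

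**Wide Networks.** We use the standard infinite-width limit [8, 9]. That ensembles average out fluctuations inherited from initialization is well known [10]. Young [11] argues that ensemble disagreement reflects such optimization effects rather than epistemic uncertainty. Our question is when it nevertheless describes the errors. Radhakrishnan et al. [12] prove Bayes consistency of wide and deep classifiers with special activations. Our bounds do not require any predictor to approach $\eta$.

**Indistinguishability.** Theorem 1 is a form of outcome indistinguishability [13], and Lemma 1 is the usual passage from indistinguishability to optimal decisions. Błasiok et al. [14] show that loss-minimizing networks are multicalibrated at all but boundedly many sizes. We borrow their counting argument, which goes back to regularity lemmas. Our members, however, come from SGD, need not be calibrated, and are tested against independent copies of themselves.

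The midpoint argument in Lemma 3 is used for model agreement in [15]. Representing powers of a predictor in a larger kernel space follows [16]. The guard points in Theorem 4 adapt an idea from [17].

## 4 A Label-Free Account of the Improvement

For a predictor $q$, define its *defect*
$$\delta(q)=\sup_F\Big|\mathbb E_x\big[(\eta-q)\cdot F(\pi_1,\dots,\pi_M)\big]\Big|,$$
where $F$ ranges over 1-Lipschitz maps into $[-1,1]^K$. It measures how well a test that sees the members' outputs can distinguish $y$ from a label drawn from $q(x)$.

Suppose that labels were drawn from $\bar\pi$. Let $G(c)$ be the least probability of giving a wrong answer, over all randomized selective classifiers of coverage $c$. The *regret* of a rule is
$$\Gamma(A)=\mathbb E_x\sum_kA_k(1-\bar\pi^k)-G(\phi(A)).$$
It involves no test labels.

**Lemma 1.**

(a) *If $A$ is Λ-Lipschitz and $\Lambda\ge1$, then $|\phi(A)R(A)-G(\phi(A))-\Gamma(A)|\le\Lambda\delta(\bar\pi)$.*

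(b) *Every rule satisfies $\Gamma(A)\ge\mathbb E_x\sum_kA_k(\bar\kappa-\bar\pi^k)\ge0$.*

(c) *At every threshold, the MCP rule of $q$ satisfies $\Gamma\le2\zeta+2\,\mathbb E_x\|q-\bar\pi\|_\infty$.*

So when the defect is small, a member pays for every accepted answer that departs from the consensus, while a large ensemble pays almost nothing. It remains to show that training makes the defect small. All proofs are in Appendix A.

## 5 Analysis

### 5.1 Intuition

The gradient of the cross-entropy is the correlation between the residual $\pi_0-\eta$ and the tangent features. After training, the residual is therefore nearly uncorrelated with simple functions. It need not be small. It contains the unlearned part of the label and the part of the initial function that SGD has not removed.

Another member is its own initial function plus a learned correction. That initial function is not simple, but it is independent of the first residual, and averaging over it leaves only simple terms. If the loss has reached a plateau, the correction can be replaced by a simple one. Products of simple functions remain fairly simple.

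Hence one member's residual is nearly uncorrelated with every Lipschitz function of the *other* members. It can still be correlated with the member's *own* output. This is the error that ensembling removes.

### 5.2 Assumptions

Both assumptions concern the algorithm. Define
$$\rho(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi},\qquad \rho_0(s)=s,\quad \rho_{l+1}=\rho\circ\rho_l,\qquad \Theta=\frac1{L+1}\sum_{l=0}^L\rho_l\prod_{i=l}^{L-1}\rho'(\rho_i).$$
For a bias-free, fully connected ReLU network with $L$ hidden layers, $\rho_L$ is the covariance at initialization and Θ is the normalized neural tangent kernel [8, 9].

**Assumption 1. (Initialization)** Fix $L\ge2$ and $\beta>0$. A member's initial logits $u(x)\in\mathbb R^K$ have independent centered Gaussian coordinates with covariance $\beta^2\rho_L(x\cdot x')$. The initializations are independent of each other and of the data.

**Assumption 2. (Training)** Each member visits $\mathbb D$ once, in an independent random order. Writing sm for softmax, it updates
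$$z_0=u,\qquad z_t(x)=z_{t-1}(x)-\alpha\,\Theta(x\cdot x_t)\big(\mathrm{sm}(z_{t-1}(x_t))-e_{y_t}\big),\qquad\alpha=n^{-2/3},$$
and outputs $\pi=\mathrm{sm}(z_n)$.

This recursion is the infinite-width limit of SGD on all layers, and all our theorems concern this limit. Constants $C$ may depend on $K,L,\beta,M$ and ε, but never on $d$, $n$ or $\mathcal D$.

**Lemma 2.** *Both $\rho_L$ and $\Theta(s)=\sum_jb_js^j$ are power series with nonnegative coefficients summing to one. Moreover $b_j\ge(1+j)^{-5/2}/C$. For $s\in[0,1]$, we have $1-\rho_L(s)\le1-s$ and $1-\Theta(s)\le(L+1)\sqrt{1-s}$.*

Let $\varphi$ be a feature map of $\Theta(x\cdot x')$ on the unit ball. Let $\mathcal H$ be the corresponding reproducing kernel Hilbert space of $\mathbb R^K$-valued functions. Its norm is the normalized distance travelled in weight space, and $\|h(x)\|_2\le\|h\|$. Put
$$\mathcal H(W,B)=\{h\in\mathcal H:\ \|h\|\le W,\ \|h(x)\|_2\le B\text{ for }\mathcal D\text{-almost every }x\}.$$
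Let $\mathcal L_u(h)$ be the population cross-entropy of $u+h$, and define
$$\mathcal L(W,B)=\mathbb E\inf_{h\in\mathcal H(W,B)}\mathcal L_u(h),\qquad W_n=2n^{1/3},\qquad \mathrm{gap}_n(W,B)=\mathcal L(W,B)-\mathcal L(W_n,W_n).$$
SGD cannot travel farther than $W_n$. The gap thus compares simple corrections with reachable ones. It makes no comparison with the Bayes loss.

### 5.3 Training Leaves a Residual That Simple Functions Cannot See

For a scalar function $r$, put $\|r\|_*^2=\mathbb E_{x,x'}[r(x)r(x')\Theta(x\cdot x')]$, where $x,x'$ are independent inputs.

**Lemma 3.** *A trained member satisfies $\mathbb E\|\eta^k-\pi^k\|_*^2\le Cn^{-1/3}$ for each $k$. For $1\le B\le W\le W_n$, there is $h\in\mathcal H(W,B)$, depending on $u$, such that*
$$\mathbb E\|\pi-\mathrm{sm}(u+h)\|_1\le3\sqrt{\mathrm{gap}_n(W,B)}+CWn^{-1/6}.$$

### 5.4 Independent Members Cannot See It Either

**Lemma 4. (Decoupling)** *Fix $\varepsilon>0$, $1\le B\le W$, and a deterministic function $r$ with $|r|\le1$. For independent initializations $u_1,\dots,u_M$,*
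$$\mathbb E\sup_{F,\,h_1,\dots,h_M}\Big|\mathbb E_x\big[r\,F(\mathrm{sm}(u_1+h_1),\dots,\mathrm{sm}(u_M+h_M))\big]\Big|\le\varepsilon+(2W)^{CB}\|r\|_*^{1/6}.$$
*The supremum is over 1-Lipschitz $F$ with values in $[-1,1]$ and $h_m\in\mathcal H(W,B)$.*

The supremum is inside the expectation, so the corrections may depend on the initializations in any way.

### 5.5 Main Result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $M$ and $\varepsilon>0$. The following statements hold for every $d$ and $\mathcal D$.*

(a) *For all $n$ and $1\le B\le W\le W_n$,*
$$\mathbb E\delta(\bar\pi)\le\mathbb E\delta(\pi_0)\le\varepsilon+6M\sqrt{\mathrm{gap}_n(W,B)}+(2W)^{CB}n^{-1/36}.$$

(b) *The sample sizes $n$ with $\mathbb E\delta(\pi_0)>\varepsilon$ are covered by at most $C$ intervals of the form $[m,2^m]$.*

For bounded corrections $B$, the last term in (a) is small once $n$ is polynomial in $W$. Part (b) has no hypothesis on the task.

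**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\Lambda\ge1/(2\zeta)$. With the supremum over all Λ-Lipschitz rules of positive coverage,*
$$\mathbb E\sup_A\Big|\phi(A)\big[R(A)-R_E(\phi(A))\big]-\Gamma(A)\Big|\le2\Lambda\,\mathbb E\delta(\bar\pi)+2\zeta+\frac{2\,\mathbb E\bar S}{\sqrt M}.\tag{1}$$
*In particular, for every $\varepsilon>0$,*
$$\mathbb E\sup_{0<c\le1}c\,[R_E(c)-R_1(c)]\le\varepsilon+2\zeta+\frac{2\,\mathbb E\bar S}{\sqrt M}\tag{2}$$
*for all $n$ outside a number of intervals $[m,2^m]$ that is bounded in terms of $K,L,\beta,M,\zeta,\varepsilon$ alone.*

Since $\Gamma\ge0$, inequality (1) also compares Deep Ensemble with Lipschitz variance penalties and stacking rules, even those chosen with knowledge of $\mathcal D$. Three further consequences connect these results to [1] and [7].

**Ambiguous samples are hard.** We have $\bar S^2\le1-\bar\kappa^2\le2(1-\bar\kappa)$. By Lemma 1(a), every Λ-Lipschitz rule satisfies
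$$\phi(A)R(A)\ge\tfrac12\mathbb E_x\Big[\bar S^2\sum_kA_k\Big]-\Lambda\delta(\bar\pi).$$
In [1], the hardness of ambiguous samples is an assumption.

**Top-ambiguity samples carry the gain.** Let $M\ge2$. Use the score $q=\pi_1+g(S)(\pi_E-\pi_1)$, where the gate $g\in[0,1]$ is Lipschitz and equals one for $S\ge s$. Exchangeability of the members gives $\mathbb E\|q-\pi_E\|_2\le s$. By Lemma 1, $\mathbb E\sup_cc\,|R_q(c)-R_E(c)|$ is at most $2s$ plus the right side of (1), with Λ large enough for this rule.

**The ensemble is calibrated.** Take $F$ to be a 1-Lipschitz function of $\pi_E$ with values in $[-1,1]^K$. Then $\mathbb E\sup_F|\mathbb E_x(\eta-\pi_E)\cdot F(\pi_E)|\le\mathbb E\delta(\bar\pi)+\sqrt{K/M}$. Also, the probability that a Λ-Lipschitz rule answers wrongly can be computed without test labels, to within $\Lambda\delta(\pi_0)$, by using $\pi_0$ in place of $\eta$.

## 6 Examples

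A *cluster task* has finitely many types $(p_j,v_j,y_j)$, with masses $p_j$, features $\|v_j\|_2<1$ and labels $y_j$. Each type has $N$ equally likely inputs
$$x_{j,i}=\Big(v_j,\sqrt{1-\|v_j\|_2^2}\;e_{j,i}\Big),\qquad i=1,\dots,N,$$
where the $e_{j,i}$ are orthonormal. Different types may share a feature. The label is a deterministic function of the input. Assumptions 1 and 2 remain in force.

**Theorem 3. (Strict gain)** *Fix types such that, at each feature $v$, the class proportions $\nu(v)$ are positive and not all equal. Let $N=n$. Then*
$$\lim_{W\to\infty}\limsup_{n\to\infty}\mathrm{gap}_n(W,W)=0,$$
*so $\mathbb E\delta(\pi_0)\to0$. For each $c_0\in(0,1]$ there are $\theta,\zeta_0,M_0>0$ such that, for fixed $\zeta\le\zeta_0$ and $M\ge M_0$,*
$$P\big(R_E(c)\le R_1(c)-\theta\ \text{ for all }c\in[c_0,1]\big)\to1.$$

**Theorem 4. (Exponentially long failure)** *Let $K=2$. There are $\theta,\zeta_0,M_0>0$ and cluster tasks $\mathcal D_m$ such that, for fixed $\zeta\le\zeta_0$ and $M\ge M_0$,*
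$$\inf_{m\le n\le2^{m^{1/91}}}P\big(R_E(0.1)\ge R_1(0.1)+\theta\big)\to1\qquad(m\to\infty).$$

By (1), all these sample sizes are exceptional in Theorem 1(b) when $M$ is large and ε is small. So the intervals in Theorems 1 and 2 cannot be removed, nor shortened to polynomial or quasi-polynomial length.

## 7 Discussion and Conclusion

For kernel-regime ensembles, the all-coverage question of [1] has a two-sided answer. The ensemble can lose to its member at any prescribed large sample size. But on a given task, a large ensemble can lose appreciably at only boundedly many exponential scales. At all other scales the label behaves like a draw from one more member, which makes probability averaging with MCP nearly optimal among Lipschitz rules.

The results have clear limits. The exceptional intervals are so long that Theorem 1(b) certifies no particular practical sample size. For that one needs part (a), whose constants we have not optimized. The errors in (2) are additive, so the theorem says little at very small coverage, where [1] applies, or for very small ensembles. We do not treat feature learning or training to interpolation. Lemma 4 does not use the training algorithm and may help with such extensions.

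## A Proofs

We take a continuous version of $u$. Suprema and near-minimizers can be taken over countable dense families, so they are measurable.

### A.1 Proof of Lemma 1

For (a), use $F=A/\Lambda$ in the definition of the defect.

For (b), replace every accepted answer by $\arg\max_k\bar\pi^k$. This preserves coverage and lowers the error under $\bar\pi$ by the stated amount.

For (c), let $\tilde q$ be the perturbed score. Among all selective classifiers of a given coverage, the MCP rule maximizes the expected $\tilde q$-score of the answer, with rejection scored as zero. Replacing $\tilde q$ by $\bar\pi$ changes this objective, for any classifier, by at most $\zeta+\mathbb E_x\|q-\bar\pi\|_\infty$. Apply this to the MCP rule and to the classifier attaining $G$. ∎

The proof works for any reference predictor in place of $\bar\pi$.

### A.2 Proof of Lemma 2

We have $\rho(0)=1/\pi$, $\rho'(0)=1/2$, $\rho(1)=\rho'(1)=1$, and
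$$\rho''(s)=\frac1{\pi\sqrt{1-s^2}}=\frac1\pi\sum_j\binom{2j}j4^{-j}s^{2j}.$$
Thus $\rho$ and $\rho'$ have nonnegative coefficients summing to one. Products, compositions and averages preserve this property.

For even $j$, the coefficient of $s^j$ in $\rho$ is at least $(1+j)^{-5/2}/C$. Writing $\succeq$ for coefficientwise comparison,
$$\rho_2\succeq\frac\rho2+\frac{\rho^2}{2\pi}\succeq\Big(\frac12+\frac s{4\pi}\Big)\rho,\qquad (L+1)\Theta\succeq\rho_L\succeq2^{2-L}\rho_2.$$
This gives the lower bound on $b_j$ for both parities.

Since $\rho'\le1$ and $\rho(1)=1$, we have $\rho_l(s)\ge s$. Also $1-\rho'(s)=\arccos(s)/\pi\le\sqrt{1-s}$. For $s\in[0,1]$, each term of Θ is therefore a product of at most $L+1$ factors in $[1-\sqrt{1-s},1]$. ∎

### A.3 Proof of Lemma 3

**Step 1: comparison with gradient descent.** Fix $u$, and put $T=\alpha n=n^{1/3}$ and $w_t=z_t-u$. The function $\mathcal L_u$ is nonnegative, convex, $\sqrt2$-Lipschitz and 1-smooth on $\mathcal H$. Also $\mathbb E\mathcal L_u(0)^2\le C$.

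The sequence $w_t$ is SGD on $\mathcal L_u$ with unbiased gradients of norm at most $\sqrt2$. Let $\bar w_t$ be exact gradient descent from zero with the same step. Both final iterates have norm at most $W_n$.

The gradient step is nonexpansive and the sampling noise is a martingale difference. Each step therefore adds at most $2\alpha^2$ to the mean squared distance between the two sequences, so
$$\mathbb E\|w_n-\bar w_n\|^2\le2n\alpha^2=2/T.\tag{3}$$

Smoothness and convexity give, for every $h$,
$$\mathcal L_u(\bar w_{t+1})\le\mathcal L_u(\bar w_t)-\frac\alpha2\|\nabla\mathcal L_u(\bar w_t)\|^2\le\mathcal L_u(h)+\frac{\|\bar w_t-h\|^2-\|\bar w_{t+1}-h\|^2}{2\alpha}.$$
The losses do not increase. Neither do the gradient norms, by nonexpansiveness. Summing over $t$ yields
$$\mathcal L_u(\bar w_n)\le\mathcal L_u(h)+\frac{\|h\|^2}{2T},\qquad\|\nabla\mathcal L_u(\bar w_n)\|^2\le\frac{2\mathcal L_u(0)}T.\tag{4}$$
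Since $\|\nabla\mathcal L_u(w_n)\|^2=\sum_k\|\pi^k-\eta^k\|_*^2$, the first claim follows from (3), (4) and smoothness.

**Step 2: the midpoint.** Choose $h\in\mathcal H(W,B)$ within $1/T$ of the infimum of $\mathcal L_u$. Put $p=\mathrm{sm}(u+\bar w_n)$ and $p'=\mathrm{sm}(u+h)$. A direct calculation and the usual comparison of Hellinger and total variation distances give
$$\frac{\mathcal L_u(\bar w_n)+\mathcal L_u(h)}2-\mathcal L_u\Big(\frac{\bar w_n+h}2\Big)=-\mathbb E_x\ln\sum_k\sqrt{p_kp_k'}\ \ge\ \frac18\mathbb E_x\|p-p'\|_1^2.$$
The midpoint lies in $\mathcal H(W_n,W_n)$. By (4), the left side has expectation at most $\mathrm{gap}_n(W,B)+2W^2/T$. Take square roots, and use (3) together with $\|\mathrm{sm}(a)-\mathrm{sm}(b)\|_1\le\|a-b\|_2$. ∎

### A.4 Proof of Lemma 4

Stack the members into $\mathbb R^P$-valued functions $u$ and $h$, where $P=KM$. Regard $F$ as a function of the logits. It is then $\sqrt M$-Lipschitz on $\mathbb R^P$. Put $W'=\sqrt MW$ and $B'=\sqrt MB$.

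**Step 1: bounded frequencies.** Fix a probability density $\chi$ on $\mathbb R^P$ with finite first moment and Fourier transform supported in the unit ball. Put $\chi_\Omega(z)=\Omega^P\chi(\Omega z)$ and
$$F_1=\big(F\,\mathbf 1_{\|z\|_2\le B'+a+1}\big)*\chi_\Omega.$$
Then $|F_1|\le1$, and $|F-F_1|\le C/\Omega$ on the ball of radius $B'+a$, with $C$ independent of ε. Hence, for all $F$ and $h$,
$$|F-F_1|(u(x)+h(x))\le C/\Omega+2\cdot\mathbf 1_{\|u(x)\|_2>a}.$$
Since $u(x)\sim\mathcal N(0,\beta^2I_P)$, we can choose constants $a$ and Ω that make the mean of the right side at most $\varepsilon/2$. Fourier inversion gives
$$F_1(z)=\int_{\|\tau\|_2\le\Omega}\widehat F_1(\tau)e^{i\tau\cdot z}d\tau,\qquad|\widehat F_1|\le CB^P,$$
uniformly in $F$.

**Step 2: removing the corrections.** Replace $e^{i\tau\cdot h(x)}$ by its Taylor polynomial of degree $Q$. The error is at most $(\Omega B')^{Q+1}/(Q+1)!$, which is at most $e^{-Q}$ when $Q\ge e^2\Omega B'$. Choose $Q\le CB$ large enough that the error after integration over τ is at most $\varepsilon/2$.

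The function $(\tau\cdot h(x))^p$ is a linear functional of $\varphi(x)^{\otimes p}$, of norm at most $(\Omega W')^p$. Therefore
$$\sup_h\big|\mathbb E_x[r\,e^{i\tau\cdot u}(\tau\cdot h)^p]\big|\le(\Omega W')^pV_{p,\tau},\qquad V_{p,\tau}=\big\|\mathbb E_x[r\,e^{i\tau\cdot u}\varphi^{\otimes p}]\big\|.$$

**Step 3: averaging over the initializations.** The Gaussian characteristic function gives
$$\mathbb EV_{p,\tau}^2=\mathbb E_{x,x'}[r(x)r(x')\mathcal K(x\cdot x')],\qquad\mathcal K=\Theta^p\,e^{-\beta^2\|\tau\|_2^2(1-\rho_L)}.$$
By Lemma 2, $\mathcal K(s)=\sum_ja_js^j$ has nonnegative coefficients summing to one, and $1-\mathcal K(s)\le C(1+p)\sqrt{1-s}$ on $[0,1]$. Evaluating at $s=1-1/J$ shows that
$$\sum_{j>J}a_j\le C(1+p)J^{-1/2}.$$

Put $\mu_j=\mathbb E_{x,x'}[r(x)r(x')(x\cdot x')^j]=\|\mathbb E_x\,r\,x^{\otimes j}\|^2\in[0,1]$. Since $\sum_jb_j\mu_j=\|r\|_*^2$, Lemma 2 gives $\mu_j\le C(1+j)^{5/2}\|r\|_*^2$. Thus
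$$\mathbb EV_{p,\tau}^2=\sum_ja_j\mu_j\le CJ^{5/2}\|r\|_*^2+C(1+p)J^{-1/2}.$$
Note that $\|r\|_*\le1$. Take $J=\lceil\|r\|_*^{-2/3}\rceil$, or let $J\to\infty$ if $\|r\|_*=0$. We obtain $\mathbb EV_{p,\tau}^2\le C(1+p)\|r\|_*^{1/3}$.

The expected supremum in the lemma is therefore at most
$$\varepsilon+CB^P\sum_{p\le Q}\frac{(\Omega W')^p\sqrt{1+p}}{p!}\,\|r\|_*^{1/6}\le\varepsilon+(2W)^{CB}\|r\|_*^{1/6}.\qquad∎$$

### A.5 Proofs of Theorems 1 and 2

**Theorem 1(a).** The first inequality is Jensen's inequality over member 0, conditional on $\mathbb D$ and the other members.

For the second, put $r=\eta-\pi_0$. Replace each $\pi_m$, $m\ge1$, by the function $\mathrm{sm}(u_m+h_m)$ from Lemma 3. Since $\|r(x)\|_1\le2$, this changes the expected defect by at most $6M\sqrt{\mathrm{gap}_n(W,B)}+CWn^{-1/6}$.

Although the members share their data, $r$ is independent of $(u_1,\dots,u_M)$. Condition on $r$, and apply Lemma 4 to each coordinate $r^k$ with accuracy $\varepsilon/K$. Lemma 3 and Jensen's inequality give $\mathbb E\|r^k\|_*^{1/6}\le Cn^{-1/36}$. Enlarging $C$ gives the claim.

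**Theorem 1(b).** Apply (a) with accuracy $\varepsilon/3$ and $B=W=\sqrt{\ln n}$. Then $(2W)^{CB}=n^{o(1)}$. Choose $n_0$, independent of $d$ and $\mathcal D$, such that for all $n\ge n_0$:

- $1\le W\le W_n$;
- the last term in (a) is at most $\varepsilon/3$;
- $\sqrt{n\ln2}\ge W_n$.

Write $\ell(W)=\mathcal L(W,W)$. This function is nonincreasing with values in $[0,C]$. Call $n\ge n_0$ *bad* if $\mathbb E\delta(\pi_0)>\varepsilon$. Every bad $n$ satisfies
$$\ell(\sqrt{\ln n})-\ell(W_n)>\big(\varepsilon/(18M)\big)^2.\tag{5}$$

Let $n_1$ be the first bad size, and let $n_{i+1}$ be the first bad size exceeding $2^{n_i}$. Then $\sqrt{\ln n_{i+1}}\ge W_{n_i}$. The decreases in (5) thus occur on nonoverlapping intervals, so there are at most $C$ of them. The intervals $[n_i,2^{n_i}]$ cover all bad sizes. Boundedly many more cover the sizes below $n_0$. ∎

**Theorem 2.** Apply Lemma 1(a) to $A$ and to the ensemble's rule $A_E$ at the same coverage $c$, and subtract. Together with Lemma 1(c), this gives
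$$\big|c[R(A)-R_E(c)]-\Gamma(A)\big|\le2\Lambda\delta(\bar\pi)+\Gamma(A_E)\le2\Lambda\delta(\bar\pi)+2\zeta+2\mathbb E_x\|\pi_E-\bar\pi\|_2.$$
The right side does not depend on $A$. Conditional independence of the members gives $\mathbb E\|\pi_E-\bar\pi\|_2\le\mathbb E\bar S/\sqrt M$, which proves (1).

For (2), take $\Lambda=1/(2\zeta)$, use $\Gamma\ge0$, and apply Theorem 1(b) with accuracy $\varepsilon\zeta$. ∎

### A.6 Proofs of Theorems 3 and 4

**Step 1: reduction for cluster tasks.** Let $N\ge n$. Extend $u$ to the points $(v_j,0)$ using the same covariance formula, and write $u(v_j)$ and $h(v_j)$ for the values there.

Distinct inputs $x_{j,i}$ and $x_{j',i'}$ have inner product $v_j\cdot v_{j'}$. A covariance calculation therefore gives
$$u(x_{j,i})=u(v_j)+\sigma(v_j)\xi_{j,i},\qquad\sigma(v)^2=\beta^2\big(1-\rho_L(\|v\|_2^2)\big)>0.$$
The $\xi_{j,i}$ are independent standard Gaussian vectors, independent of the values $u(v_j)$.

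The same calculation shows that the vectors $\varphi(x_{j,i})-\varphi((v_j,0))$ are orthogonal and have norm at most one. Each input has mass at most $1/N$. By Bessel's inequality, for $\|h\|\le W_n$,
$$\mathbb E_x\|h(x)-h(v)\|_2\le W_n/\sqrt N\to0.\tag{6}$$

The empirical law of $N$ independent standard Gaussian vectors converges to their common law in expected 1-Wasserstein distance. Apply this within each type. Let $\Phi(g)$ be the cross-entropy of the logits $g(v_j)+\sigma(v_j)\xi$, averaged over the type and a fresh standard Gaussian ξ. The loss is Lipschitz, so (6) gives
$$\mathbb E\sup_{\|h\|\le W_n}|\mathcal L_u(h)-\Phi(u+h)|\to0.\tag{7}$$
By (3) and (4), the trained function $g=u+w_n$ then satisfies
$$\Phi(g)\le\Phi(u+h)+\frac{\|h\|^2}{2T}+o_P(1)\quad\text{for all }\|h\|\le W_n.\tag{8}$$

Now apply the same Wasserstein argument to the stacked members. Their joint law with the label can be coupled, with equal labels and mean distance $o_P(1)$, to the law in which
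$$\pi_m=\mathrm{sm}\big(g_m(v_j)+\sigma(v_j)\xi_m\big)\tag{9}$$
for fresh independent $\xi_m$. All these errors are uniform over the list of types and over $N\ge n$.

Such a coupling also controls risk–coverage curves. If its mean distance is $e$, the coverage and the probability of a wrong answer each differ by at most $Ke/(2\zeta)$ at every threshold. Moving a threshold changes the second quantity by no more than the first. So $cR(c)$ differs by at most $Ke/\zeta$, uniformly in $c$.

**Step 2: proof of Theorem 3.** At a feature $v$, the contribution to Φ is proportional to
$$\mathbb E_\xi\ln\sum_ke^{g^k+\sigma(v)\xi^k}-\nu(v)\cdot g.$$
Modulo constant vectors, this function is strictly convex. It is also coercive, because it is at least $\max_kg^k-\nu(v)\cdot g$ and $\nu(v)$ is positive. Its minimizer $\psi(v)$ satisfies
$$\mathbb E_\xi\,\mathrm{sm}(\psi(v)+\sigma(v)\xi)=\nu(v).$$

Interpolate $\psi-u$ at the finitely many features by a polynomial $h^*$ in $v$, using fixed Lagrange polynomials. Every $b_j$ is positive, so $\mathbb E\|h^*\|^2$ is bounded independently of $n$. Use $h^*$ as a comparator when $\|h^*\|\le W$, and use zero otherwise. Then (7) and $\mathbb E\mathcal L_u(0)^2\le C$ prove the claim about the gap. Theorem 1(a) gives the claim about the defect.

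By (8), $g_m\to\psi$ in probability, modulo constant vectors. In the limit of (9), the members are independent of each other and of the label given $v$, and have mean $\nu(v)$. Apply Lemma 1 to this limit law with reference predictor ν, whose defect is zero. For the member's rule $A$ at coverage $c$,
$$c[R_1(c)-R_E(c)]\ge\mathbb E\sum_kA_k\Big(\max_l\nu^l-\nu^k\Big)-2\zeta-\frac2{\sqrt M}.\tag{10}$$

Choose $t_0\in(1/2,1)$ with $P(\max_k\pi_1^k\ge t_0)<c_0$. At any coverage $c\ge c_0$, the member's threshold is at most $t_0+\zeta$.

The Gaussian noise has full support. So with positive probability, a class that does not maximize ν receives probability at least $(1+t_0)/2$. For $\zeta\le(1-t_0)/8$, that class is then answered. The first term in (10) is thus bounded below by a positive constant, uniformly in such ζ and in $c\ge c_0$. Take ζ small and $M$ large, and apply Step 1. ∎

**Step 3: proof of Theorem 4.** Use labels ± and scalar features. For large $m$, put
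$$\gamma=m^{-1/7},\qquad J=\lceil\gamma^{-1/13}\rceil,\qquad\mu=\gamma^{3/2},\qquad N=2^J.$$
The task has two parts.

- The *core* has mass $1-\mu$. Its features are $-2\gamma,-\gamma,\gamma,2\gamma$, with labels $+,-,+,-$ and proportions $0.05,0.45,0.45,0.05$.
- The *guards* have mass μ, divided equally among $2J^2+1$ equally spaced features in $[-1/2,1/2]$. Each guard feature carries both labels in equal proportion.

All limits below are uniform over $m\le n\le2^J$, a range that contains the one in the theorem. We identify a pair of logits with their difference.

Let $\Phi_0(b,a)$ be the average core loss of the logit $b+av/\gamma$, with noise level $\sigma(0)$. It does not depend on γ. It is strictly convex, and it is coercive because the core labels alternate. Symmetry and $\partial_a\Phi_0(0,0)=-0.35$ show that its minimizer is $(0,a^*)$ with $a^*>0$.

Use the comparator $h(v)=a^*v/\gamma-u(0)$ in (8). Its norm is $O_P(1/\gamma)$ and $T\ge\gamma^{-7/3}$, so $\|h\|^2/T=o_P(1)$. Its loss on the guards is $O_P(\mu/\gamma)=o_P(1)$. On the core, $u(v)-u(0)=o_P(1)$ and $\sigma(v)\to\sigma(0)$. Therefore
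$$\Phi(g)\le\Phi_0(0,a^*)+o_P(1).\tag{11}$$

We next show that the guards force $g$ to be nearly affine on the core. The average loss at a guard $v$ is at least $|g(v)|/2$. By (11), the maximum of $|g|$ over the guards is $O_P(J^2/\mu)$. The same holds for $w_n=g-u$.

On $[-1/2,1/2]$, $w_n$ is a power series whose coefficients are bounded by $\sqrt2W_n$. Its truncation $p$ to degree $J$ has error at most $\sqrt2W_n2^{-J}\to0$.

Markov's polynomial inequality states that $\|p'\|_\infty\le2J^2\|p\|_\infty$ on an interval of length one. Every point is within $1/(4J^2)$ of a guard, so $\|p\|_\infty$ is at most twice the maximum of $|p|$ over the guards. Applying the inequality twice gives
$$\gamma^2\|p''\|_\infty=O_P(\gamma^2J^6/\mu)=O_P(\gamma^{1/26}).$$
Thus $g(v)=b+av/\gamma+o_P(1)$ on the core, for some random $(b,a)$. Inequality (11) now forces $(b,a)\to(0,a^*)$ in probability.

In the limit of (9), each member's logit is $a^*v/\gamma$ plus independent centered Gaussian noise. The mean prediction is wrong on the features $\pm2\gamma$, which have total mass $0.1$. It is strictly more confident there than on $\pm\gamma$. The limiting value of $R_E(0.1)$ therefore tends to one as $M\to\infty$ and $\zeta\to0$.

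For the member, use the threshold argument of Step 2 with $c_0=0.1$. It shows that correct answers are accepted with probability bounded away from zero, uniformly for small ζ. So the limiting value of $R_1(0.1)$ is bounded away from one. Step 1 completes the proof. ∎
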